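\documentclass[12pt, a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}

\title{Maximum likelihood estimators based on block maxima when a
goodness-of-fit test selects the block size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The asymptotic normality and the optimal rate of the maximum likelihood
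estimator (MLE) in the Block Maxima (BM) method are known for deterministic
block sizes. We show that they do not extend to the smallest block size whose
fit passes a Kolmogorov--Smirnov, Cram\'er--von Mises or Anderson--Darling
test. We consider $n$ independent observations from a Hall-type distribution
with extreme value index $\gamma_0>-1/2$ and second order parameter $\rho<0$,
and critical values bounded away from zero and infinity. The error of the
estimated index is then equivalent in probability to an explicit nonzero
constant times $(n/\log n)^{\rho/(1-2\rho)}(\log\log n)^{-2}$, the last exponent
being $-3$ if $\gamma_0=0$. This is of larger order than the error at the best
deterministic block size, and the coverage of the usual confidence interval
tends to zero. If only dyadic block sizes are tested, the same rule attains the
rate of the best deterministic block size.
\end{abstract}

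\noindent{\bf Key words}: block maxima method, block size selection, extreme
value index, goodness-of-fit test, lower bound, maximum likelihood estimator.

\section{Introduction}

The Block Maxima (BM) method cuts a sample of size $n$ into $k$ blocks of size
$m$ and fits a Generalized Extreme Value (GEV) distribution to the $k$ maxima.
Short blocks give a poor GEV approximation and long blocks leave few
observations. Dombry and Ferreira \cite{DF19} quantified this balance for the
maximum likelihood estimator (MLE), after Ferreira and de Haan \cite{FdH15} had
done so for probability weighted moments. Under a second order condition with
index $\gamma_0>-1/2$ and rate function $A$, they proved that
\begin{equation}\label{eq:DF}
\sqrt k(\widehat\gamma-\gamma_0)\stackrel{d}{\longrightarrow}
\mathcal N\big(\lambda\,\mathrm{BIAS}(\gamma_0,\rho),\mathrm{VAR}(\gamma_0)\big)
\end{equation}
along deterministic sequences $k,m\to\infty$ with $\sqrt kA(m)\to\lambda\in\bbR$.
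They deduced the optimal number of blocks. When $A(t)$ is of order $t^\rho$,
$\rho<0$, it gives an error of order $n^{\rho/(1-2\rho)}$. Later likelihood
theory, such as that of Carl et al.\ \cite{CPR25} for time series, also takes
the block size to be deterministic.

The optimal block size depends on the unknown distribution, and B\"ucher and
Zhou \cite{BZ21} pointed out the lack of theory for choosing it from the data.
Goodness-of-fit statistics are used for this purpose by Wang et al.\ \cite{W16}
and Vidagbandji et al.\ \cite{V26}, and Belzile and Davison \cite{BD26} study
tests for the adequacy of a block length. The simplest rule of this kind
increases $m$ until the fitted GEV distribution is no longer rejected. It is the
BM version of a classical rule for the Peaks-Over-Threshold (POT) method
(Choulakian and Stephens \cite{CS01}). A test detects a misfit of order
$k^{-1/2}$, so one expects the rule to stop when $\sqrt kA(m)$ is of order one,
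that is, at a block size of the optimal order.

We prove that this expectation is wrong. For independent observations from a
Hall-type distribution with $\gamma_0>-1/2$ and $\rho<0$, and for the three
classical tests with critical values bounded away from $0$ and $\infty$, the
rule stops when $\sqrt k|A(m)|$ is still an explicit multiple of $\sqrt{\log n}$.
Our main result is an exact equivalent for the error of the selected estimator.
The standardized error diverges like $\sqrt{\log n}/(\log\log n)^2$, with a cube
in place of the square when $\gamma_0=0$. Thus neither \eqref{eq:DF} nor the
optimal rate extends to this rule. We also prove that the optimal rate is
recovered by testing only the block sizes $1,2,4,8,\ldots$

The reason is that nearby block sizes cut the sample in different places, and
each cut adds its own noise to the empirical distribution of the maxima. Among
polynomially many cuts, one has a noise that hides a misfit of order
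$\sqrt{\log n}$ standard errors. In hiding the misfit, this noise also removes
most of the bias of the MLE. The main difficulty is to determine what is left.

To our knowledge, the behaviour of the BM estimator after a goodness-of-fit
selection has not been determined before. The closest work concerns POT. There,
Hall and Welsh \cite{HW85} and Drees and Kaufmann \cite{DK98} constructed
data-driven thresholds that match the optimal one, and Drees et al.\
\cite{DJRW20} showed that minimizing a Kolmogorov--Smirnov distance gives the
Hill estimator a non-normal limit. For sliding block maxima, Zou et al.\
\cite{ZVB21} proved a limit theorem that is uniform in the block size. We use
sliding blocks as a tool, and their covariance is known from Robert et al.\
\cite{RSF09} and \cite{ZVB21}. Our expansion of the fitted empirical process is
of the type introduced by Durbin \cite{D73}, and our description of the noise
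follows the pattern of the functional laws of Strassen \cite{S64} and Deheuvels
and Mason \cite{DM92}.

Section 2 defines the selection rule and states the results. Section 3 compares
the selected block size with deterministic ones. Section 4 contains the proofs.
Appendix A evaluates the constants and Appendix B proves a bound for the fitted
residuals.

\section{Asymptotic behaviour of the selected MLE}

\subsection{Framework and notations}

For $\theta=(\gamma,\mu,\sigma)\in\bbR\times\bbR\times(0,\infty)$, let $G_\theta$
be the GEV distribution function, equal to
$\exp\{-(1+\gamma(x-\mu)/\sigma)^{-1/\gamma}\}$ on its support. Formulas at
$\gamma=0$ are understood as limits. Let $X_1,\ldots,X_n$ be independent with
distribution function $F$. For $1\le m\le n$, put
\[
k=k_m=\lfloor n/m\rfloor,\qquad M_{i,m}=\max_{(i-1)m<j\le im}X_j,\quad 1\le i\le k.
\]
As in \cite{DF19}, an MLE at block size $m$ is any solution of the GEV score
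equations for $M_{1,m},\ldots,M_{k,m}$.

Let $\mathbb D(s)=k^{-1/2}\sum_{i\le k}(1\{G_\theta(M_{i,m})\le s\}-s)$. The test
statistic $T(m,\theta)$ is one of
\[
\sup_{0<s<1}|\mathbb D(s)|,\qquad
\Big(\int_0^1\mathbb D(s)^2ds\Big)^{1/2},\qquad
\Big(\int_0^1\frac{\mathbb D(s)^2}{s(1-s)}\,ds\Big)^{1/2},
\]
which correspond to the Kolmogorov--Smirnov (KS), Cram\'er--von Mises (CvM) and
Anderson--Darling (AD) tests. We set
\[
\nu=1\ \text{ for KS and AD},\qquad \nu=2/3\ \text{ for CvM}.
\]
A block size $m$ is \emph{accepted} if it has an MLE $\theta$ with
$T(m,\theta)\le c_n(m,\theta)$, where $c_n(m,\theta)$ is the critical value. Let
$\widehat m$ be the smallest accepted block size, let
$\widehat k=k_{\widehat m}$, and let $\widehat\gamma_n$ be the shape of an MLE
that passes the test at $\widehat m$. The results hold for any measurable choice
of this MLE, and for any convention when no block size is accepted.

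We work under two conditions.
\begin{itemize}
\item Critical values: they may depend on the data, but for some constants
$c_\pm$,
\begin{equation}\label{eq:crit}
0<c_-\le c_n(m,\theta)\le c_+<\infty.
\end{equation}
\item Hall-type condition: the function $V=(-1/\log F)^{\leftarrow}$ satisfies,
as $t\to\infty$,
\begin{equation}\label{eq:Hall}
V(t)=c_0+c_1\int_1^ts^{\gamma_0-1}\Big(1+\frac{A(s)}{\rho}\Big)ds
+O(t^{\gamma_0+\rho-\eta_0}),\qquad A(t)=\beta t^\rho,
\end{equation}
where $\gamma_0>-1/2$, $\rho<0$, $\beta\ne0$, $c_0\in\bbR$ and $c_1,\eta_0>0$.
\end{itemize}
Condition \eqref{eq:Hall} implies the second order condition of \cite{DF19} with
the same $A$ and $\rho$. It holds, for instance, for the generalized Pareto
distributions with $\gamma_0>-1/2$ and $\gamma_0\ne1$, for which $\rho=-1$ and
$\beta=(1-\gamma_0)/2$.

The constants in our results involve the function and the measure
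\begin{equation}\label{eq:tau}
\tau(x)=e^x+1-2\,\frac{e^x-1}{x}=\sum_{j\ge2}\frac{(j-1)x^j}{(j+1)!},
\qquad\omega(dx)=\frac{dx}{\tau'(x)},\qquad x>0.
\end{equation}
We have $\tau'(x)=x/3+O(x^2)$ at $0$ and $\tau'(x)\sim e^x$ at infinity. The
shape of the misfit is
\begin{equation}\label{eq:u}
u(x)=\frac{x^{1+\gamma_0}}{\rho}\Big(C_0+\int_1^{1/x}s^{\gamma_0+\rho-1}ds\Big),
\end{equation}
where $C_0$ is the constant that minimizes $\int(u')^2d\omega$. Finally, let
\[
J_1=\int_0^\infty u'\,d\omega,\qquad J_2=\int_0^\infty(u')^2d\omega,\qquad
\kappa=\frac{\min(1,-2\rho)}{1-2\rho}.
\]
These depend only on $\gamma_0$ and $\rho$. Appendix \ref{app:A} shows that $J_1$
and $J_2$ are finite and nonzero.

\subsection{Main results}

\begin{theorem}\label{theo1}
Assume \eqref{eq:crit} and \eqref{eq:Hall}, and put
\[
m_n^*=\Big(\frac{\beta^2J_2}{2\kappa}\,\frac{n}{\log n}\Big)^{1/(1-2\rho)}.
\]
For each of the KS, CvM and AD tests, the following holds as $n\to\infty$.
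\begin{enumerate}
\item[(a)] We have $\widehat m/m_n^*\to1$ in probability. Equivalently,
$\widehat kA(\widehat m)^2/\log n\to2\kappa/J_2$ in probability.
\item[(b)] The selected estimator satisfies
\[
\widehat\gamma_n-\gamma_0=(1+o_P(1))\,A(m_n^*)\times
\begin{cases}
\dfrac{8|\gamma_0J_1|}{(\nu\log\log n)^2},&\gamma_0\ne0,\\[3mm]
\dfrac{160\,J_1}{(\nu\log\log n)^3},&\gamma_0=0.
\end{cases}
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The critical values do not appear in the conclusions, so a stricter test of fixed
level does not help. The equivalent of $\widehat m$ is the same for the three
tests. The error under CvM is asymptotically $9/4$ times the error under KS or
AD, and $27/8$ times when $\gamma_0=0$.
\end{remark}

The logarithmic loss is caused by the number of block sizes that are tried.

\begin{theorem}\label{theo2}
Assume \eqref{eq:crit} and \eqref{eq:Hall}. For any of the three tests, let
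$\widetilde m$ be the smallest accepted power of $2$ and let
$\widetilde\gamma_n$ be the corresponding estimator. Then
\[
\log\big(\widetilde m/n^{1/(1-2\rho)}\big)=O_P(1)\qquad\text{and}\qquad
\widetilde\gamma_n-\gamma_0=O_P\big(n^{\rho/(1-2\rho)}\big).
\]
\end{theorem}

\begin{remark}
Both theorems concern a fixed $F$. Condition \eqref{eq:Hall} is stronger than the
second order condition and excludes $\rho=0$. The proof of
Theorem \ref{theo1}(b) is an expansion in $1/\log\log n$, so its formula should
not be used as a numerical approximation at usual sample sizes.
\end{remark}

\section{Theoretical comparisons: selected vs deterministic block sizes}

Throughout the rest of the paper, $d=1$ if $\gamma_0\ne0$ and $d=2$ if
$\gamma_0=0$.

\subsubsection*{(i) Number of blocks}
The optimal number $k_0$ of blocks found in \cite{DF19} is of order
$n^{-2\rho/(1-2\rho)}$. By Theorem \ref{theo1}(a), $\widehat k/k_0$ is of exact
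order $(\log n)^{1/(1-2\rho)}$. The constant $\kappa$ changes form at
$\rho=-1/2$ because the number of essentially different cuts of the sample is
about $\min(m,k)$.

\subsubsection*{(ii) Asymptotic biases}
At the deterministic block size $\lfloor m_n^*\rfloor$, there is an MLE for which
$(\widehat\gamma-\gamma_0)/A(m_n^*)$ tends in probability to
$\mathrm{BIAS}(\gamma_0,\rho)$; see Appendix \ref{app:A}. At the selected block
size this ratio tends to $0$, although $\widehat m/m_n^*\to1$. Hence part (b) of
Theorem \ref{theo1} cannot be obtained by inserting part (a) into the
deterministic theory.

\subsubsection*{(iii) Rates and confidence intervals}
The reduction of the bias is too small to compensate for the short blocks. The
following lower bounds are immediate from Theorem \ref{theo1}.

\begin{corollary}
Under the assumptions of Theorem \ref{theo1}, there are $C_1,C_2>0$ such that
\[
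\frac{|\widehat\gamma_n-\gamma_0|}{n^{\rho/(1-2\rho)}}
=(C_1+o_P(1))\frac{(\log n)^{-\rho/(1-2\rho)}}{(\log\log n)^{d+1}},\qquad
\widehat k^{1/2}|\widehat\gamma_n-\gamma_0|
=(C_2+o_P(1))\frac{\sqrt{\log n}}{(\log\log n)^{d+1}}.
\]
Both quantities tend to infinity in probability. In particular, an interval that
contains $\widehat\gamma_n$ and has length $O_P(\widehat k^{-1/2})$ covers
$\gamma_0$ with probability tending to $0$.
\end{corollary}

\section{Main proofs}

Conditions \eqref{eq:crit} and \eqref{eq:Hall} are assumed from now on. We write
\[
r=\sqrt{\log n},\qquad L=\nu\log r,\qquad\delta=e^{-(\log r)^2},\qquad
\bar m=n^{1/(1-2\rho)},
\]
and $\cW$ is the set of integers $m$ with $r^{-3}\le m/\bar m\le r^3$. The letters
$C$ and $\eta$ stand for large and small positive constants that may change
between occurrences. We write $\Ot(y)$ for a quantity bounded by $r^Cy$ for large
$n$. Thus $\Ot(\delta)=o(1)$. For $m\in\cW$ we have
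$\min(m,k)=n^\kappa r^{O(1)}$, so that $1/m+1/k=O(\delta)$. The standardized
misfit is
\begin{equation}\label{eq:lambda}
\lambda_m=\sqrt kA(m)=\beta(\bar m/m)^{1/2-\rho}(1+O(1/k)).
\end{equation}
Its absolute value decreases with $m$ and is $\Ot(1)$ on $\cW$.

\subsection{The fitted empirical process associated to BM}

We may assume that $X_j=V(1/E_j)$ with $E_j$ independent standard exponential.
For a set $I$ of indices, $Z_I=|I|\min_{j\in I}E_j$ is standard exponential. Write
$Z_{i,m}$ for this variable when $I$ is the $i$-th block of size $m$. Then
$M_{i,m}=V(m/Z_{i,m})$. Define
\[
\alpha_m(x)=k^{-1/2}\sum_{i=1}^k\big(1\{Z_{i,m}>x\}-e^{-x}\big),\qquad x\ge0.
\]
The Dvoretzky--Kiefer--Wolfowitz (DKW) inequality \cite[Section 9.2]{SW86} gives
$\bbP(\|\alpha_m\|_\infty>y)\le Ce^{-2y^2}$.

Let $\Omega_n$ be the event that $\|\alpha_m\|_\infty\le2r$ for all $m\le n$ and
that, for all $m\in\cW$, $i\le k$ and $0\le x<y\le\infty$,
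\begin{equation}\label{eq:Omega}
\frac1{2kr}\le Z_{i,m}\le3\log n,\qquad
|\alpha_m(x)-\alpha_m(y)|\le C\Big(r\sqrt{e^{-x}-e^{-y}}+\frac{r^2}{\sqrt k}\Big).
\end{equation}
For $C$ large, $\bbP(\Omega_n)\to1$. Indeed, the lower bound on $Z_{i,m}$ holds as
soon as $\min_jE_j\ge1/(nr)$, and the upper bound follows from a union bound. The
bound on the increments follows from Bernstein's inequality and a union bound
when $e^{-x}$ and $e^{-y}$ are multiples of $1/k$, and then in general by
monotonicity. On $\Omega_n$,
\begin{equation}\label{eq:env}
|\alpha_m(x)|\le Cr^3\sqrt x\,e^{-\eta x},\qquad x>0,\ m\in\cW.
\end{equation}
For $1/(2kr)\le x\le3\log n$ this follows by comparing $\alpha_m(x)$ with
$\alpha_m(0)=\alpha_m(\infty)=0$. Outside this range $\alpha_m(x)$ equals
$\sqrt k(1-e^{-x})$ or $-\sqrt ke^{-x}$.

Put $q_\gamma(z)=(z^{-\gamma}-1)/\gamma$. By \eqref{eq:Hall} and \eqref{eq:u},
with $a_m=c_1m^{\gamma_0}$ and a suitable $b_m$, we have for large $m/z$
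\begin{equation}\label{eq:Y}
Y_m(z):=\frac{V(m/z)-b_m}{a_m}
=q_{\gamma_0}(z)+z^{-1-\gamma_0}\big\{A(m)u(z)+O(m^{\rho-\eta_0}z^{1-\rho+\eta_0})\big\}.
\end{equation}
The procedure is affine equivariant, so we replace $M_{i,m}$ by $Y_m(Z_{i,m})$ and
rescale $(\mu,\sigma)$ accordingly. We write $\theta=\theta_0+h/\sqrt k$ with
$\theta_0=(\gamma_0,0,1)$. The gradient in $\theta$ of $-\log G_\theta(y)$ at
$\theta=(\gamma,0,1)$ and $y=q_\gamma(z)$ is
\[
v_\gamma(z)=\Big(z\,\frac{z^\gamma-1-\gamma\log z}{\gamma^2},\ z^{1+\gamma},\
z\,\frac{1-z^\gamma}{\gamma}\Big)^T,\qquad v=v_{\gamma_0}.
\]
The components of $v$ span the same space as $z$, $z\log z$, $z^{1+\gamma_0}$,
where the last function is replaced by $z\log^2z$ if $\gamma_0=0$. The function
$u$ adds $z^{1-\rho}$ to this list, or $z^{1+\gamma_0}\log z$ if
$\gamma_0+\rho=0$. Both spans are invariant under dilations of $z$, and the four
functions are linearly independent on every interval.

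The first lemma localizes all the fits that pass the test.

\begin{lemma}\label{lem:loc}
There is a constant $C$ such that, for all $m\le n$ and all $\theta$,
\[
\sqrt k\min\big(1,|A(m)|+|\theta-\theta_0|\big)
\le C\big(T(m,\theta)+\|\alpha_m\|_\infty\big).
\]
\end{lemma}

\begin{proof}
The function $\Gamma(s)=G_\theta(Y_m(-\log s))$ is nondecreasing from $(0,1)$ to
$[0,1]$. Let $\widehat Q$ be the empirical quantile function of the variables
$e^{-Z_{i,m}}$. Each of the three statistics dominates $\int_0^1|\mathbb D|$,
which equals $\sqrt k\int_0^1|\Gamma(\widehat Q(s))-s|\,ds$. Since
$|\widehat Q(s)-s|\le\|\alpha_m\|_\infty/\sqrt k$ and $\Gamma$ is monotone,
\[
\sqrt k\int_0^1|\Gamma(s)-s|\,ds\le T(m,\theta)+2\|\alpha_m\|_\infty.
\]
It remains to show that the ratio of $\int_0^1|\Gamma(s)-s|\,ds$ to
$\min(1,|A(m)|+|\theta-\theta_0|)$ is bounded away from $0$.

Suppose that it tends to $0$ along $(m_j,\theta_j)$. By monotonicity,
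$\Gamma(s)\to s$ for all $s$. We may assume that $m_j$ is a constant $m$ or tends
to infinity, so that $Y_{m_j}$ converges to $Y=Y_m$ or to $Y=q_{\gamma_0}$. The
quantiles $Q_j(z)=\mu_j+\sigma_jq_{\gamma_j}(z)$ then converge to $Y(z)$ at its
continuity points. Choose continuity points $z/2,z,2z$ at which $Y$ takes distinct
values. As
\[
\frac{Q_j(z/2)-Q_j(z)}{Q_j(z)-Q_j(2z)}=2^{\gamma_j},
\]
the sequence $\theta_j$ has a limit $(\gamma,\mu,\sigma)$ with $\sigma>0$, and
$Y=\mu+\sigma q_\gamma$. For constant $m_j$, this contradicts $\beta\ne0$ in
\eqref{eq:Hall}. Hence $m_j\to\infty$ and $\theta_j\to\theta_0$. By \eqref{eq:Y}
and Taylor's formula, uniformly for $z\in[1,2]$,
\[
-\log\Gamma(e^{-z})-z=(\theta_j-\theta_0)^Tv(z)-A(m_j)u(z)
+o\big(|A(m_j)|+|\theta_j-\theta_0|\big).
\]
Linear independence now bounds the ratio away from $0$, a contradiction.
\end{proof}

Let $\widehat Z_i=-\log G_\theta(Y_m(Z_{i,m}))$ be the fitted residuals, and define
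$\widehat\alpha_{m,h}$ like $\alpha_m$ with $\widehat Z_i$ in place of $Z_{i,m}$.
Then $T(m,\theta)=\|\widehat\alpha_{m,h}\|_T$, where $\|f\|_T^2$ is
\[
\sup_{x>0}f(x)^2,\qquad\int_0^\infty f(x)^2e^{-x}dx\qquad\text{or}\qquad
\int_0^\infty\frac{f(x)^2}{1-e^{-x}}\,dx
\]
for KS, CvM or AD respectively. Fix $p$ with $\max(0,-\gamma_0)<p<1/2$ and set
\[
w(x)=x^p(1+x)^{-|\gamma_0|-4},\qquad\|f\|_w=\sup_{x>0}|f(x)|/w(x).
\]
In the three cases $\|f\|_T\le C\|f\|_w$.

The GEV score at $(\gamma,0,1)$, as a function of the residual, is
$s_\gamma=v_\gamma'-v_\gamma$. The information matrix
$I_{\theta_0}=\int s_{\gamma_0}s_{\gamma_0}^Te^{-x}dx$ is finite and positive
definite. Define
\[
\cH(f)=I_{\theta_0}^{-1}\int_0^\infty s_{\gamma_0}'(x)f(x)\,dx,\qquad
\Pi f=f+e^{-x}\,\cH(f)^Tv.
\]
By the choice of $w$, these linear maps are bounded for $\|\cdot\|_w$. An
integration by parts gives
\begin{equation}\label{eq:proj}
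\cH(e^{-x}h^Tv)=-h,\qquad\Pi(e^{-x}h^Tv)=0.
\end{equation}

\begin{proposition}\label{prop:fit}
The following holds on $\Omega_n$, uniformly for $m\in\cW$.
\begin{enumerate}
\item[(a)] For every fixed $B$, uniformly for $|h|\le r^B$,
\[
\big\|\widehat\alpha_{m,h}-\alpha_m-e^{-x}(h^Tv-\lambda_mu)\big\|_w=O(n^{-\eta}).
\]
\item[(b)] For large $n$ there is an MLE $\theta=\theta_0+h/\sqrt k$ with
\[
h=\cH(\alpha_m-\lambda_me^{-x}u)+o(1),\qquad
T(m,\theta)=\|\Pi(\alpha_m-\lambda_me^{-x}u)\|_T+o(1).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Write $Z_i=Z_{i,m}$ and $\Delta=h^Tv-\lambda_mu$, and let $\mathcal R$ be the
function to be bounded. Since $\gamma_0>-1/2$, we have
$\int_0^{5\log n}(\Delta')^2dx=\Ot(1)$. Hence $\Delta$, which vanishes at $0$, is
$1/2$-H\"older on $[0,5\log n]$ with constant $\Ot(1)$. Lemma \ref{lem:res} in
Appendix \ref{app:B} gives, uniformly in $i$,
\[
\widehat Z_i-Z_i=k^{-1/2}\{\Delta(Z_i)+O(n^{-\eta})\},\qquad
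\widehat Z_i-Z_i=\Ot\big(\sqrt{Z_i/k}\big),\qquad\widehat Z_i/Z_i\to1.
\]

Let $k^{-1/4}\le x\le4\log n$. Only points with $Z_i-x=\Ot(k^{-1/2})$ can cross
the level $x$, and for them $\Delta(Z_i)=\Delta(x)+\Ot(k^{-1/4})$. So
$1\{\widehat Z_i>x\}$ lies between the two indicators
$1\{Z_i>x-k^{-1/2}(\Delta(x)\pm n^{-\eta})\}$. Summing over $i$ and using
\eqref{eq:Omega}, we find $\mathcal R(x)=O(n^{-\eta_1})$ on this range for some
$\eta_1>0$. We may assume $n^{-\eta_1}\ge k^{-1/4}$.

Next let $x\le1$. If $x<1/(4kr)$, no point crosses $x$. Otherwise a point that
crosses $x$ satisfies $|Z_i-x|\le y$, where $y=\Ot(\sqrt{x/k})=\Ot(x)$. By
\eqref{eq:env},
\[
|\widehat\alpha_{m,h}(x)-\alpha_m(x)|\le2\sqrt k\,y+2\sup_{x'\le x+y}|\alpha_m(x')|
=\Ot(\sqrt x).
\]
Thus $\mathcal R(x)=\Ot(\sqrt x)$ for $x\le1$. We use this bound for
$x\le n^{-\eta_1}$ and the previous one for $n^{-\eta_1}\le x\le4\log n$. For
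larger $x$, no point crosses and $\mathcal R=-e^{-x}\Delta$. Since $p<1/2$, we
get $\mathcal R/w=O(n^{-\eta})$ on all three ranges.

(b) With $\gamma=\gamma_0+h_1/\sqrt k$, the score equations read $\Psi(h)=0$, where
\[
\Psi(h)=k^{-1/2}\sum_{i=1}^ks_\gamma(\widehat Z_i)
=\int_0^\infty s_\gamma'\,\widehat\alpha_{m,h}\,dx.
\]
The second equality uses $\int s_\gamma e^{-x}dx=0$. We have
$\int|s_\gamma'-s_{\gamma_0}'|\,w\,dx=O(|\gamma-\gamma_0|)$, and
$\|\widehat\alpha_{m,h}\|_w=\Ot(1)$ by (a) and \eqref{eq:env}. Put
$h^\circ=\cH(\alpha_m-\lambda_me^{-x}u)=\Ot(1)$. By (a) and \eqref{eq:proj},
\[
h+I_{\theta_0}^{-1}\Psi(h)=h^\circ+O(n^{-\eta})\qquad\text{for }|h-h^\circ|\le1.
\]
The left side is continuous in $h$ and maps this ball into itself. Brouwer's
theorem gives a zero of $\Psi$ at $h^\circ+O(n^{-\eta})$, and (a) gives the value
of the statistic.
\end{proof}

\subsection{Fluctuations with respect to the block size}

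For $m\in\cW$, consider the sliding blocks process
\[
\zeta_m(x)=(nm)^{-1/2}\sum_{j=0}^{n-m}\big(1\{Z_{\{j+1,\ldots,j+m\}}>x\}-e^{-x}\big).
\]
Put $\tau_0(x)=2(e^x-1)/x-2$, so that $\tau_0+\tau=e^x-1$. The power series show
that $\tau_0'/\tau'\le2+3/x$. With $W$ a standard Brownian motion, the processes
\[
\zeta(x)=e^{-x}W(\tau_0(x)),\qquad\xi(x)=e^{-x}W(\tau(x))
\]
have covariances $\Sigma_0(x,y)=e^{-x-y}\tau_0(x\wedge y)$ and
$\Sigma(x,y)=e^{-x-y}\tau(x\wedge y)$. The Cameron--Martin space of $\xi$ consists
of the functions $f=e^{-x}g$, with $g$ absolutely continuous and $g(0)=0$, such
that
\[
\|f\|_{CM}^2=\int_0^\infty(g')^2d\omega<\infty.
\]

\begin{lemma}\label{lem:cov}
Let $m_0,m,m'\in\cW$ with $m/m_0$ and $m'/m_0$ equal to $1+O(\delta)$. Uniformly in
$x,y>0$, both $\Cov(\zeta_{m_0}(x),\zeta_{m_0}(y))$ and
$\Cov(\alpha_m(x),\zeta_{m_0}(y))$ equal $\Sigma_0(x,y)+O(\delta)$, and
\[
\Cov(\alpha_m(x),\alpha_{m'}(y))=O(\delta)+
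\begin{cases}
\Sigma_0(x,y)&\text{if }|n/m-n/m'|\ge1/\delta,\\
\Sigma_0(x,y)+\Sigma(x,y)&\text{if }|n/m-n/m'|\le\delta.
\end{cases}
\]
In particular $\xi_m=\alpha_m-\zeta_{m_0}$ has covariance $\Sigma+O(\delta)$, and
in the first case the cross-covariance of $\xi_m$ and $\xi_{m'}$ is $O(\delta)$.
\end{lemma}

\begin{proof}
If $I$ and $I'$ have $l$ common elements, the covariance of $1\{Z_I>x\}$ and
$1\{Z_{I'}>y\}$ is
\begin{equation}\label{eq:pair}
e^{-x-y}\big\{\exp\big(\min(xl/|I|,\,yl/|I'|)\big)-1\big\}.
\end{equation}
For all $x,y$, this is $1$-Lipschitz in each of $l/|I|$ and $l/|I'|$. For the
blocks considered here it vanishes if $l=0$, and otherwise it equals
$c(l/|I|)+O(\delta)$, where $c(s)=e^{-x-y}(e^{s(x\wedge y)}-1)$. Note that
$2\int_0^1c=\Sigma_0(x,y)$ and $c(1)=\Sigma_0(x,y)+\Sigma(x,y)$. Blocks near the
ends of the sample contribute $O(1/k)$ to the covariances below.

Summing \eqref{eq:pair} over the sliding blocks that meet a given block gives
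$m_0\{2\int_0^1c+O(\delta)\}$. This proves the two statements on $\zeta_{m_0}$.

Now let $m\le m'$ and $\vartheta=1-m/m'=O(\delta)$. The block $(im,(i+1)m]$ meets
at most two blocks of size $m'$. Up to $O(\delta)$, the proportions are $s$ and
$1-s$, where $s$ is the fractional part of $i\vartheta$. Let $P$ be the
$1$-periodic extension of $c(s)+c(1-s)$, which is Lipschitz. The covariance equals
\[
\frac1k\sum_{i=0}^{k-1}P(i\vartheta)+O(\delta)=\int_0^1P(k\vartheta s)\,ds+O(\delta).
\]
Since $k\vartheta=n/m-n/m'+O(\delta)$, the integral is $\int_0^1P+O(\delta)$ in the
first case and $P(0)+O(\delta)$ in the second.
\end{proof}

We use the following consequence of Zaitsev \cite[Theorem 1.1]{Z87} and the
Strassen--Dudley coupling theorem. Let $S$ be a sum of independent centred
vectors of $\bbR^N$ with norms at most $b$. For each $y>0$, $S$ can be coupled with
a centred Gaussian vector $G$ of the same covariance so that
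\begin{equation}\label{eq:Zaitsev}
\bbP(|S-G|>y)\le CN^3\exp\{-y/(CN^3b)\},
\end{equation}
with $C$ universal. We also use the operator norm inequality
$\|K_1^{1/2}-K_2^{1/2}\|\le\|K_1-K_2\|^{1/2}$, which couples centred Gaussian
vectors with close covariance matrices $K_1$ and $K_2$.

\begin{lemma}\label{lem:gauss}
Let $S$ have $\Ot(1)$ coordinates. Suppose that each is a sum of at most two
integrals of processes $\alpha_m$ or $\zeta_m$, $m\in\cW$, against deterministic
signed measures of total variation $\Ot(1)$. Then $S$ can be coupled with a centred
Gaussian vector $G$ of the same covariance so that
$\bbP(|S-G|>n^{-\eta})\le\exp(-n^\eta)$ for large $n$, uniformly in the block sizes
and measures.
\end{lemma}

\begin{proof}
Put $\bar k=n/\bar m$. Cut $\{1,\ldots,n\}$ into stretches of length
$\lceil r^3\bar m\rceil$ and group the blocks by the stretch in which they start.
This writes $S$ as a sum of at most $\bar k$ centred, $1$-dependent vectors of norm
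$\Ot(\bar k^{-1/2})$. Remove every $\lceil\bar k^{1/4}\rceil$-th term.

The removed terms are independent. Their sum has second moment
$\Ot(\bar k^{-1/4})$. By Hoeffding's inequality in each coordinate, its norm
exceeds $n^{-\eta}$ with probability at most $\exp(-n^\eta)$. The sums over the
remaining runs are independent with norm $\Ot(\bar k^{-1/4})$, so
\eqref{eq:Zaitsev} applies to their total. The covariance of this total differs
from that of $S$ by $\Ot(\bar k^{-1/8})$, and the square root inequality completes
the coupling.
\end{proof}

The next proposition shows that any prescribed function in a Cameron--Martin ball
of radius slightly less than $\sqrt{2\kappa}\,r$ is approximated by some
$\alpha_m$, with a small absolute error.

\begin{proposition}\label{prop:hit}
Let $m_0$ and $f_n$ be deterministic, with $m_0,2m_0\in\cW$ and
$\|f_n\|_{CM}^2\le2\kappa r^2-r^{3/2}$. Then
\[
\min_{m_0\le m\le(1+\delta)m_0}\|\alpha_m-f_n\|_w\to0\quad\text{in probability.}
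\]
\end{proposition}

\begin{proof}
\emph{Discretization.} By the Cauchy--Schwarz inequality,
$|f_n(x)|\le Cr\sqrt xe^{-x/2}$ and $|f_n(x)-f_n(y)|\le Cr|x-y|^{1/2}$. Let $\cG$ be
the set of multiples of $r^{-B}$ in $(0,B\log r]$, and let
$|f|_\cG=\max_{\cG}|f|/w$. For a large enough constant $B$, on $\Omega_n$,
\[
\|\alpha_m-f_n\|_w\le C|\alpha_m-f_n|_\cG+o(1)\quad\text{uniformly for }m\in\cW.
\]
Indeed, \eqref{eq:env} and the bound on $f_n$ handle the points to the left and
right of the grid. Between grid points, \eqref{eq:Omega} bounds the weighted error
by $O(r^{1-B/2+pB})$.

\emph{The sliding part.} Fix $\varepsilon>0$. The processes $\zeta$ and $\xi$ take
values in the separable Banach space of continuous $f$ such that $f/w$ vanishes at
$0$ and $\infty$. The space $C_c^\infty(0,\infty)$ is dense in it. By
Lemmas \ref{lem:cov} and \ref{lem:gauss}, $\zeta_{m_0}$ can be coupled with $\zeta$
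so that $|\zeta_{m_0}-\zeta|_\cG\to0$ in probability. So, with probability
arbitrarily close to $1$ for large $n$, we have
$|\zeta_{m_0}-g|_\cG\le\varepsilon$ for some $g$ in a fixed finite subset of
$C_c^\infty(0,\infty)$. Recall that $\alpha_m=\zeta_{m_0}+\xi_m$. It is therefore
enough to show, for each fixed $g\in C_c^\infty(0,\infty)$, that with probability
tending to $1$ some $\xi_m$ belongs to the box
\[
\mathcal B=\{f\in\bbR^{\cG}:\ |f-(f_n-g)|_\cG\le\varepsilon\}.
\]

Let $P_n=\bbP(\xi|_\cG\in\mathcal B)$. The Cameron--Martin formula and Jensen's
inequality on a symmetric set give
\[
P_n\ge\bbP(\|\xi\|_w\le\varepsilon)\,e^{-\|f_n-g\|_{CM}^2/2}
\ge n^{-\kappa}e^{r^{3/2}/3}
\]
for large $n$. We used that a centred Gaussian measure on a separable Banach space
charges every centred ball.

\emph{Second moment.} Let $\mathcal F$ be the arithmetic progression in
$[m_0,(1+\delta)m_0]$ that starts at $m_0$ and has step
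$\lceil4m_0^2/(n\delta)\rceil$. Distinct elements satisfy
$|n/m-n/m'|\ge1/\delta$, and $|\mathcal F|\ge\delta^2n^\kappa r^{-C}$. Thus
$|\mathcal F|P_n\to\infty$.

The inverse of the covariance matrix of $\xi|_\cG$ has norm $\Ot(1)$. To see this,
note that the increments of $e^x\xi(x)$ along $\{0\}\cup\cG$ are independent with
variances at least $r^{-2B}/6$, and that $e^x\le r^B$ on $\cG$. Moreover
$|\cG|=\Ot(1)$, the points of $\mathcal B$ have norm $\Ot(1)$, and its sides have
length at least $r^{-C}$. Two facts follow from the formula for the Gaussian
density, for one copy of $\xi|_\cG$ on $\mathcal B$ and for two independent copies
on $\mathcal B\times\mathcal B$. First, changing the covariance entries by
$O(\delta)$ multiplies the density by $1+\Ot(\delta)$ on and near the box. Second,
enlarging or shrinking the box by $n^{-\eta}$ multiplies its probability by
$1+o(1)$, as one sees by a homothety of ratio $1\pm\Ot(n^{-\eta})$ about its centre.

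Since $P_n\ge n^{-\kappa}$, the additive error in Lemma \ref{lem:gauss} is
negligible. With Lemma \ref{lem:cov} we obtain, uniformly for $m\ne m'$ in
$\mathcal F$,
\[
\bbP(\xi_m\in\mathcal B)=P_n(1+o(1)),\qquad
\bbP(\xi_m\in\mathcal B,\ \xi_{m'}\in\mathcal B)=P_n^2(1+o(1)).
\]
By Chebyshev's inequality, the number of $m\in\mathcal F$ with
$\xi_m\in\mathcal B$ is positive with probability tending to $1$.
\end{proof}

Conversely, the noise cannot hide a misfit that lies much outside this ball. Put
\[
x_1=(L^2/r)^\nu,\qquad x_2=\tfrac12\log r.
\]

\begin{proposition}\label{prop:cost}
With probability tending to $1$, every $m\in\cW$ and $|h|\le r^2$ such that
$T(m,\theta_0+h/\sqrt k)\le c_+$ satisfy
\[
\int_{2x_1}^{x_2}(\lambda_mu'-h^Tv')^2d\omega\le2\kappa r^2+Cr^2/L^2.
\]
\end{proposition}

\begin{proof}
For $\psi\in C_c^1(0,\infty)$, let
$\Lambda_\psi(f)=-\int e^xf\,(\psi/\tau')'\,dx$. Integration by parts gives
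$\Lambda_\psi(e^{-x}g)=\int g'\psi\,d\omega$ for smooth $g$. It also shows that
$\Lambda_\psi(\xi)$ has variance $\|\psi\|_\omega^2=\int\psi^2d\omega$, and that
$\Lambda_\psi(\zeta)$ has variance $\int\psi^2(\tau_0'/\tau')\,d\omega$.

Let $\mathcal P$ be the four-dimensional space spanned by $u'$ and the components of
$v'$. Take a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[2x_1,x_2]$ and
to $0$ outside $[x_1,x_2+1]$, with $|\chi'(x)|\le C(1+1/x)$. Since $\mathcal P$ is
finite-dimensional and dilation invariant,
\[
\sup_{y/2\le x\le2y}\big(|\varphi(x)|+x|\varphi'(x)|\big)
\le C\Big(\int_y^{2y}\varphi^2\,\frac{dx}{x}\Big)^{1/2},
\qquad\varphi\in\mathcal P,\ y>0.
\]
Let $\psi=\chi\varphi$ with $\|\psi\|_\omega\le1$. Then $|\varphi|+x|\varphi'|$ is
at most $C$ on $[x_1,2]$, and hence at most $Cx^C$ for $x\ge1$. So
$|e^x(\psi/\tau')'|$ is at most $Cx^{-2}$ on $[x_1,1]$ and at most $Cx^C$ on
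$[1,x_2+1]$. Directly for KS, and by the Cauchy--Schwarz inequality for CvM and AD,
\begin{equation}\label{eq:dual}
|\Lambda_\psi(f)|\le C\big(x_1^{-1/\nu}+e^{x_2}\big)\|f\|_T\le CrL^{-2}\|f\|_T.
\end{equation}

Let $\Lambda(f)\in\bbR^4$ list the values $\Lambda_\psi(f)$ over an orthonormal
basis of $\chi\mathcal P$ in $L^2(\omega)$. We claim that, with probability tending
to $1$,
\begin{equation}\label{eq:max}
\max_{m\in\cW}|\Lambda(\alpha_m)|\le\sqrt{2\kappa}\,r+Cr/L^2.
\end{equation}
Split the range of $n/m$ into cells of length $\delta$ and choose one $m'\in\cW$ in
each nonempty cell. There are $\Ot(n^\kappa/\delta)$ such $m'$. Choose also
$\Ot(1/\delta)$ centres $m_0\in\cW$ such that each $m'$ has a centre with
$m'/m_0=1+O(\delta)$. Write
\[
\Lambda(\alpha_m)=\Lambda(\alpha_m-\alpha_{m'})+\Lambda(\alpha_{m'}-\zeta_{m_0})
+\Lambda(\zeta_{m_0}).
\]
The measures that define $\Lambda$ have total variation $\Ot(1)$. By
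Lemma \ref{lem:cov}, the three terms have covariance matrices $\Ot(\delta)$,
$\mathrm{Id}+\Ot(\delta)$ and $O(1/x_1)=O(r)$. Apply Lemma \ref{lem:gauss}, the
Gaussian tail bound, and union bounds over at most $n$, $\Ot(n^\kappa/\delta)$ and
$\Ot(1/\delta)$ vectors respectively. With probability tending to $1$, the three
terms are uniformly bounded by $1$, $\sqrt{2\kappa}\,r+1$ and $C\sqrt r\log r$. This
proves \eqref{eq:max}.

Now work on $\Omega_n$ and on the event \eqref{eq:max}. For $(m,h)$ as in the
statement, put $g=\lambda_mu-h^Tv$ and $\psi=\chi g'$. By
Proposition \ref{prop:fit}(a), $\|\alpha_m-e^{-x}g\|_T\le c_++1$. Hence
\eqref{eq:dual} and \eqref{eq:max} give
\[
\int\chi(g')^2d\omega=\Lambda_\psi(e^{-x}g)
\le\|\psi\|_\omega\big(\sqrt{2\kappa}\,r+Cr/L^2\big).
\]
Since $\|\psi\|_\omega^2\le\int\chi(g')^2d\omega$, the result follows.
\end{proof}

\subsection{The fit that is easiest to accept}

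We now minimize over $h$ the integral in Proposition \ref{prop:cost}. Given
$\lambda\ne0$, the relation
\begin{equation}\label{eq:param}
h^Tv'(x)=\lambda\Big\{\frac1L\,\pi\Big(\frac{-\log x}{L}\Big)+cx^{\gamma_0}\Big\}
\end{equation}
is a bijection between $h\in\bbR^3$ and pairs $(\pi,c)$. Here $\pi$ is a polynomial
of degree at most $d$ and $c$ is real, with $c=0$ if $\gamma_0=0$. If $\pi_d$ is the
coefficient of degree $d$, the formula for $v$ gives
\begin{equation}\label{eq:h1}
h_1=\gamma_0\pi_1\lambda/L^2\quad(\gamma_0\ne0),\qquad
h_1=2\pi_2\lambda/L^3\quad(\gamma_0=0).
\end{equation}
Let $K(y)=4-6y$ if $d=1$ and $K(y)=9-36y+30y^2$ if $d=2$. Then
$\int_0^1K\pi=\pi(0)$ for all such $\pi$. With $\|\cdot\|_2$ the norm of
$L^2[0,1]$, put
\[
\pi^*=J_1K/3,\qquad D=3\|\pi^*\|_2^2.
\]

\begin{lemma}\label{lem:var}
Let $\log(1/x_-)\sim L$ and $x_2\le x_+\le\infty$. Uniformly in $\lambda\ne0$ and $h$,
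\[
\frac1{\lambda^2}\int_{x_-}^{x_+}(\lambda u'-h^Tv')^2d\omega
\ge J_2-\frac DL+\frac3L\|\pi-\pi^*\|_2^2-o\Big(\frac1L\Big)(1+\|\pi\|_2^2).
\]
If $\pi=\pi^*$ and $c=0$, the left side equals $J_2-D/L+o(1/L)$.
\end{lemma}

\begin{proof}
Let $f$ and $g$ be the two terms in braces in \eqref{eq:param}. In this proof,
integrals are taken over $[x_-,x_+]$ with respect to $\omega$. The function $u'$ is
$O(x^\eta)$ at $0$ (Appendix \ref{app:A}) and grows at most polynomially. The
density of $\omega$ is $3/x+O(1)$ on $(0,1]$ and decays exponentially. All norms on
polynomials of degree at most $d$ are equivalent. Therefore
\[
\int(u')^2=J_2+O(r^{-\eta}),\quad
\int u'f=\frac{J_1\pi(0)}L+O\Big(\frac{\|\pi\|_2}{L^2}\Big),\quad
\int f^2=\frac{3+o(1)}L\|\pi\|_2^2.
\]
As $3\|\pi\|_2^2-2J_1\pi(0)=3\|\pi-\pi^*\|_2^2-D$, both claims follow when $c=0$.

If $c\ne0$, let $G^2=\int g^2$. Then $G$ is of exact order $|c|$ when $\gamma_0>0$
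and $|c|x_-^{\gamma_0}$ when $\gamma_0<0$. In both cases
$\int|fg|\le CG\|\pi\|_2/L$. Also $\int u'g=O(Gr^{-\eta})$. For $\gamma_0<0$ this
follows from $u'=O(x^\eta)$. For $\gamma_0>0$ it follows from
$\int_0^\infty u'x^{\gamma_0}d\omega=0$, which holds by the choice of $C_0$. The
terms that involve $g$ thus add up to at least
\[
G^2-CG(1+\|\pi\|_2)/L\ge-C(1+\|\pi\|_2^2)/L^2.\qedhere
\]
\end{proof}

The minimizer has infinite Cameron--Martin norm and must be modified near $0$. The
modification has to be small for the test and leave the score equations unchanged.

\begin{lemma}\label{lem:target}
Let $\lambda=\lambda(n)$ be of exact order $r$ in absolute value. There are
functions $f_n$ such that
\[
\|f_n\|_{CM}^2=\lambda^2\{J_2-D/L+o(1/L)\},\qquad
\|\Pi(f_n-\lambda e^{-x}u)\|_T=O(1/L).
\]
\end{lemma}

\begin{proof}
Let $h^*$ correspond to $(\pi^*,0)$ in \eqref{eq:param}. Put
$R=\lambda u-h^{*T}v$ and $x_0=r^{-\nu}=e^{-L}$. Since $R(0)=0$,
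\begin{equation}\label{eq:R}
|R'(x)|+|R(x)|/x\le C(r/L)\{1+\log(2x_0/x)\}^2,\qquad0<x\le2x_0.
\end{equation}
Let $\mathcal S$ be the span of the components of $v'$ and $v''$. It is dilation
invariant and contains the components of $s_{\gamma_0}'$. Its elements are real
analytic on $(0,\infty)$ and are $O(x^{-3/2})$ at $0$. Fix a basis $(g_j)$ of
$\mathcal S$ and functions $\phi_j\in C_c^\infty(1,2)$ with
$\int g_i\phi_j=1\{i=j\}$. Fix a smooth $\phi$ equal to $1$ on $(0,1]$ and to $0$ on
$[2,\infty)$. Define
\[
\varrho(x)=-e^{-x}R(x)\phi(x/x_0)+\sum_jt_j\phi_j(x/x_0),\qquad
t_j=\int_0^2g_j(y)e^{-x_0y}R(x_0y)\phi(y)\,dy.
\]
By construction $\int g_j(y)\varrho(x_0y)\,dy=0$ for all $j$. Dilation invariance
gives $\cH(\varrho)=0$, so that $\Pi\varrho=\varrho$. By \eqref{eq:R},
$t_j=O(rx_0/L)$, and for each of the three norms
\[
\|\varrho\|_T=O(rx_0^{1/\nu}/L)=O(1/L).
\]

Take $f_n=e^{-x}R+\varrho$. By \eqref{eq:proj},
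$\Pi(f_n-\lambda e^{-x}u)=\varrho$. The function $e^xf_n$ vanishes on $(0,x_0]$ and
equals $R$ on $[2x_0,\infty)$. In between its derivative is $O(r/L)$, which
contributes $O(r^2/L^2)$ to $\|f_n\|_{CM}^2$. Lemma \ref{lem:var} with $x_-=2x_0$ and
$x_+=\infty$ completes the proof.
\end{proof}

\subsection{Proofs of Theorems \ref{theo1} and \ref{theo2}}

\begin{proof}[Proof of Theorem \ref{theo1}]
Fix $\varepsilon>0$. Let $\lambda^*$ have the sign of $\beta$ and satisfy
\[
(\lambda^*)^2\{J_2-(D-\varepsilon)/L\}=2\kappa r^2.
\]
By \eqref{eq:lambda}, there is an integer $m_0$, of order $\bar mr^{-2/(1-2\rho)}$,
such that $\lambda_m=\lambda^*(1+O(\delta))$ for $m_0\le m\le(1+\delta)m_0$. Both
$m_0$ and $2m_0$ lie in $\cW$ for large $n$. The functions $f_n$ given by
Lemma \ref{lem:target} for $\lambda^*$ satisfy
\[
\|f_n\|_{CM}^2=2\kappa r^2-(\varepsilon+o(1))(\lambda^*)^2/L\le2\kappa r^2-r^{3/2}.
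\]
Let $m$ attain the minimum in Proposition \ref{prop:hit}. Then
\[
\|\Pi(\alpha_m-\lambda_me^{-x}u)\|_T
\le C\|\alpha_m-f_n\|_w+C|\lambda_m-\lambda^*|+O(1/L)=o_P(1).
\]
By Proposition \ref{prop:fit}(b) and $c_->0$, this $m$ is accepted with probability
tending to $1$. Hence, with probability tending to $1$,
\begin{equation}\label{eq:lower}
\widehat m\le(1+\delta)m_0,\qquad|\lambda_{\widehat m}|\ge|\lambda^*|(1-C\delta).
\end{equation}

Work on the intersection of this event, $\Omega_n$ and the event of
Proposition \ref{prop:cost}. Let $\theta_0+h/\widehat k^{1/2}$ be any MLE that passes
the test at $\widehat m$, and write $\lambda=\lambda_{\widehat m}$. By
\eqref{eq:lower}, $\widehat k/r^2\to\infty$, so Lemma \ref{lem:loc} gives
$|\lambda|+|h|\le Cr$. Thus $\widehat m\in\cW$ and Proposition \ref{prop:cost}
applies. Let $\pi$ be given by \eqref{eq:param}. Lemma \ref{lem:var} with
$x_-=2x_1$ and $x_+=x_2$, followed by \eqref{eq:lower}, yields
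\begin{align}
J_2-\frac DL+\frac3L\|\pi-\pi^*\|_2^2-o\Big(\frac1L\Big)(1+\|\pi\|_2^2)
&\le\frac{2\kappa r^2+Cr^2/L^2}{\lambda^2}\label{eq:sandwich}\\
&\le J_2-\frac{D-\varepsilon}L+O(L^{-2}).\nonumber
\end{align}
Comparing the outer terms shows that $\|\pi-\pi^*\|_2^2\le\varepsilon$ for large $n$.
Both outer terms then tend to $J_2$, so $\lambda^2/r^2\to2\kappa/J_2$. In view of
\eqref{eq:lambda}, this proves (a).

Neither $\widehat m$ nor $\pi$ depends on $\varepsilon$, so $\pi\to\pi^*$ in
probability. The coefficient of degree $d$ of $\pi^*$ is $-2J_1$ if $d=1$ and $10J_1$
if $d=2$. Since $\widehat\gamma_n-\gamma_0=A(\widehat m)h_1/\lambda$,
Equation \eqref{eq:h1} gives
\[
L^{d+1}\,\frac{\widehat\gamma_n-\gamma_0}{A(\widehat m)}
\stackrel{\bbP}{\longrightarrow}
\begin{cases}-2\gamma_0J_1,&\gamma_0\ne0,\\20J_1,&\gamma_0=0.\end{cases}
\]
Both limits are positive by Appendix \ref{app:A}. As $L=(\nu/2)\log\log n$ and
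$A(\widehat m)/A(m_n^*)\to1$ in probability, this proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo2}]
As $A$ is bounded on $[1,\infty)$, Lemma \ref{lem:loc} shows that an accepted $m$
satisfies $|\lambda_m|\le C(1+\|\alpha_m\|_\infty)$. Halving $m$ multiplies
$|\lambda_m|$ by at least $2^{-\rho}>1$. By the DKW inequality and a union bound, the
probability that some dyadic $m$ with $|\lambda_m|\ge y$ is accepted tends to $0$ as
$y\to\infty$, uniformly in $n$. Hence $\bar m/\widetilde m=O_P(1)$.

For the converse it suffices to show that $\bbP(\widetilde m>y_n\bar m)\to0$ whenever
$y_n\to\infty$, and we may assume $y_n\le r$. Fix an integer $N$. Choose dyadic
$m_1<\cdots<m_N\le y_n\bar m$ such that $m_1/\bar m$ and all $m_{j+1}/m_j$ tend to
infinity. Then $m_j\in\cW$ and $\lambda_{m_j}\to0$.

The uniform empirical process converges to a Brownian bridge in the supremum norm
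weighted by $(s(1-s))^{-p}$ (Chibisov--O'Reilly theorem,
\cite[Section 11.5]{SW86}). So each $\alpha_{m_j}$ converges for $\|\cdot\|_w$ to the
same centred Gaussian process $\alpha$. The blocks are nested, and \eqref{eq:pair}
shows that the cross-covariances are $O(\sqrt{m_i/m_j})=o(1)$ for $i<j$. Grouping the
terms by blocks of size $m_N$ gives independent summands of size
$\Ot(\sqrt{\bar m/n})$, so Lindeberg's theorem applies to the joint
finite-dimensional distributions. The $N$ processes therefore converge jointly to
independent copies of $\alpha$.

By Proposition \ref{prop:fit}(b), there is $\varepsilon>0$, independent of $N$, such
that on $\Omega_n$ and for large $n$, $m_j$ is accepted whenever
$\|\alpha_{m_j}\|_w<\varepsilon$. Thus
\[
\limsup_{n\to\infty}\bbP(\widetilde m>y_n\bar m)\le\bbP(\|\alpha\|_w\ge\varepsilon)^N,
\]
and the right side tends to $0$ as $N\to\infty$. This proves the first claim.

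With probability arbitrarily close to $1$, $\widetilde m$ is therefore one of a
bounded number of deterministic block sizes of order $\bar m$. For each of them
$\|\alpha_m\|_\infty=O_P(1)$. Lemma \ref{lem:loc} then gives
$\widetilde\gamma_n-\gamma_0=O_P(\sqrt{\bar m/n})$, which is the second claim.
\end{proof}

\appendix

\section{Formulas for the constants}\label{app:A}

Put $\omega_s=\int_0^\infty x^s\,\omega(dx)$, which is finite exactly when $s>0$. For
$\gamma_0+\rho\ne0$, put $c_\rho=(1-\rho)/\{\rho(\gamma_0+\rho)\}$.

If $\gamma_0\le0$, then $x^{\gamma_0}\notin L^2(\omega)$, and only
$C_0=1/(\gamma_0+\rho)$ makes $\int(u')^2d\omega$ finite. Hence
\[
u'(x)=c_\rho x^{-\rho},\qquad J_1=c_\rho\,\omega_{-\rho}>0,\qquad
J_2=c_\rho^2\,\omega_{-2\rho}>0.
\]

If $\gamma_0>0$, then $u'$ is a nonzero combination of $x^{\gamma_0}$ and $x^{-\rho}$,
or of $x^{\gamma_0}$ and $x^{\gamma_0}\log x$ when $\gamma_0+\rho=0$. So
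$u'=O(x^\eta)$ at $0$, both integrals are finite, and $J_2>0$. The constant $C_0$ is
determined by $\int u'x^{\gamma_0}d\omega=0$. For $\gamma_0+\rho\ne0$ this gives
\[
J_1=c_\rho\Big(\omega_{-\rho}-\frac{\omega_{\gamma_0-\rho}\,\omega_{\gamma_0}}{\omega_{2\gamma_0}}\Big),
\qquad
J_2=c_\rho^2\Big(\omega_{-2\rho}-\frac{\omega_{\gamma_0-\rho}^2}{\omega_{2\gamma_0}}\Big).
\]
For every $\gamma_0>0$, differentiating \eqref{eq:u} gives
\[
\big(x^{-\gamma_0}u'(x)\big)'=\frac{\rho-1}{\rho}\,x^{-\gamma_0-\rho-1}>0.
\]
Since $u'$ is orthogonal to $x^{\gamma_0}$, it changes sign exactly once, from
negative to positive, at some point $z_0$. Consequently
\[
J_1=\int_0^\infty u'(x)\{1-(x/z_0)^{\gamma_0}\}\,\omega(dx)<0.
\]
In summary, $-\gamma_0J_1>0$ when $\gamma_0\ne0$, and $J_1>0$ when $\gamma_0=0$.

For the standard exponential distribution, $\gamma_0=0$, $\rho=-1$, $\beta=1/2$ and
$u(x)=x^2$. With the KS or AD test, Theorem \ref{theo1} reads
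\[
m_n^*=\Big(\frac{3\omega_2\,n}{2\log n}\Big)^{1/3},\qquad
\widehat\gamma_n=\frac{160\,\omega_1+o_P(1)}{m_n^*(\log\log n)^3}.
\]

Finally we justify the statement in Section 3(ii). For deterministic $m$, the vector
$\cH(\alpha_m)$ is centred with covariance $I_{\theta_0}^{-1}$. At
$m=\lfloor m_n^*\rfloor$ we have $|\lambda_m|\to\infty$. So
Proposition \ref{prop:fit}(b) gives an MLE for which $(\widehat\gamma-\gamma_0)/A(m)$
converges in probability to the first coordinate of $-\cH(e^{-x}u)$. In our notation,
the bias vector of \cite{DF19} is
$-\cH(e^{-x}x^{1+\gamma_0}H_{\gamma_0,\rho}(1/x))$, where
$H_{\gamma_0,\rho}(y)=\int_1^ys^{\gamma_0-1}(s^\rho-1)\rho^{-1}ds$. The function
$x^{1+\gamma_0}H_{\gamma_0,\rho}(1/x)$ differs from $u$ by a combination of the last
two components of $v$. By \eqref{eq:proj}, the first coordinates agree.

\section{Bounds for the fitted residuals}\label{app:B}

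\begin{lemma}\label{lem:res}
Fix $B$. Let $m\in\cW$, $|h|\le r^B$, $\theta=\theta_0+h/\sqrt k$ and
$1/(2kr)\le z\le3\log n$. For large $n$, $Y_m(z)$ is interior to the support of
$G_\theta$, and $\widehat z=-\log G_\theta(Y_m(z))$ satisfies, uniformly,
\[
\widehat z-z=k^{-1/2}\{h^Tv(z)-\lambda_mu(z)+O(n^{-\eta})\},\qquad
\widehat z-z=\Ot(k^{-1/2}z^{1-p}).
\]
In particular $\widehat z/z\to1$ and $\widehat z-z=\Ot(\sqrt{z/k})$.
\end{lemma}

\begin{proof}
Write $\widehat z=ze^{-t}$. By \eqref{eq:Y}, we must solve
\[
\Phi(t,\theta):=z^{\gamma_0}\{\mu+\sigma q_\gamma(ze^{-t})-q_{\gamma_0}(z)\}=y,\qquad
y=A(m)\frac{u(z)}z+\Ot(m^{\rho-\eta_0}).
\]
The function $\Phi$ increases with $t$. At $(0,\theta_0)$ it vanishes, with
$\partial_t\Phi=1$ and $\partial_\theta\Phi=v(z)/z$. We have $|\log z|=O(r^2)$, so
$z^{\gamma-\gamma_0}\to1$. Differentiate
$q_\gamma(ze^{-t})=\int_0^{t-\log z}e^{\gamma s}ds$ for $|t|\le1$ and parameters
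between $\theta_0$ and $\theta$. The second derivatives of $\Phi$ that involve $t$
are $\Ot(1)$. The first and second derivatives in $\theta$ alone are
$\Ot(1+z^{\gamma_0})=\Ot(z^{-p})$. By Taylor's formula,
\[
\Phi(t,\theta)=t+k^{-1/2}h^Tv(z)/z+\Ot(t^2+k^{-1}z^{-p}).
\]
Both $y$ and $k^{-1/2}h^Tv(z)/z$ are $\Ot(k^{-1/2}z^{-p})$, which is $O(n^{-\eta})$
because $p<1/2$. The intermediate value theorem gives a solution
$t=\Ot(k^{-1/2}z^{-p})$. Its existence means that $Y_m(z)$ is interior to the support.
It satisfies
\[
t=y-k^{-1/2}h^Tv(z)/z+\Ot(k^{-1}z^{-2p}).
\]
Since $\widehat z-z=-zt+O(zt^2)$, $z^{1-2p}=\Ot(1)$ and $m^\rho=\Ot(k^{-1/2})$, the
lemma follows.
\end{proof}

\end{document}
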